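# A Short Proof of the Inconsistency of the Lasso for Gaussian Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meinshausen (2008) gave a normal distribution on four nodes, with a correlation parameter $\sqrt{3/2}-1<\rho<1/\sqrt2$, for which $\ell_1$-penalised maximum likelihood selects a wrong graph with asymptotic probability at least one half whenever the penalty tends to zero. We derive this theorem from one exact identity linking the penalised estimate to ordinary least squares. The only limit theorem needed is the law of large numbers.

## 1 Introduction

Consider independent observations $X_1,\dots,X_n$ of a vector $X=(X^{(1)},\dots,X^{(p)})$ with

$$X\sim\mathcal N(0,\Sigma),\qquad K=\Sigma^{-1}. \tag{1.1}$$

Two distinct nodes $a,b$ are joined in the graph of $X$ when $K_{a,b}\ne0$. We write $E$ for the set of these edges and $S=n^{-1}\sum_i X_iX_i^T$ for the empirical covariance matrix.

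The graphical Lasso estimates $E$ by maximising the likelihood under an $\ell_1$-penalty of size $\lambda$. Meinshausen (2008) showed that this can fail for $p=4$, however fast or slowly $\lambda$ tends to zero. His proof differentiates the solution path at $\lambda=0$, extrapolates by a Taylor expansion with a stochastic remainder, and appeals to asymptotic normality of the unpenalised estimate. Ravikumar et al. (2011) later related the example to an irrepresentable condition.

In linear regression, it is known that failure of such a condition, combined with symmetry of the noise, limits the probability of sign recovery to one half (Zhao and Yu, 2006; Wainwright, 2009). Lee et al. (2015, Corollary 3.9) extend this argument to M-estimators, assuming that a noise term which includes a Taylor remainder is symmetrically distributed. Bogdan et al. (2025, Section 3.3) obtain the bound one half for a partial correlation variant of the graphical Lasso, and note it for the graphical Lasso itself. They use limiting distributions with $\lambda$ proportional to $n^{-1/2}$.

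The proof below needs no expansion in $\lambda$, no remainder estimate and no limiting distribution. We multiply the optimality condition by the vector that defines a least squares residual. The noise then appears as a single regression coefficient, which is exactly symmetric at every sample size. The example, its threshold and the idea of following the sign of the spurious entry are Meinshausen's. The symmetry principle comes from the regression work above, and a related inversion of the optimality condition underlies the de-sparsified estimator of Janková and van de Geer (2015).

## 2 The Lasso Estimator

Let $n\ge p$, so that $S$ is almost surely positive definite. For $\lambda\geq0$, put

$$\hat K^\lambda=\arg\min_{M\succ0}\ \{\operatorname{tr}(SM)-\log|M|+\lambda\|M\|_1\},\qquad \|M\|_1=\sum_{a\ne b}|M_{a,b}|. \tag{2.2}$$

Other normalisations of the log-likelihood only rescale $\lambda$. The minimiser exists and is unique, since the objective is strictly convex and tends to infinity when an eigenvalue of $M$ tends to zero or infinity. The non-zero off-diagonal entries of $\hat K^\lambda$ define the estimated edge set $\hat E^\lambda$.

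**Optimality condition.**

The following condition is standard. We include its proof.

**Proposition 1** *There is a symmetric matrix $Z$, with zero diagonal and entries in $[-1,1]$, such that $Z_{a,b}=\operatorname{sign}(\hat K^\lambda_{a,b})$ on $\hat E^\lambda$ and*

$$\hat K^\lambda(S+\lambda Z)=I. \tag{2.3}$$

*Proof.* The smooth part of the objective has gradient $S-M^{-1}$. The subgradients of $\|\cdot\|_1$ at $\hat K^\lambda$ are the matrices $Z$ of the stated form. At the minimiser, $S-(\hat K^\lambda)^{-1}+\lambda Z=0$ for one of them. □

## 3 Inconsistency

**Example 1** (Meinshausen, 2008) Let $0<\rho<1/\sqrt2$ and $\sigma^2=1-2\rho^2$. Take independent standard normal variables $X^{(2)},X^{(3)},\varepsilon^{(1)},\varepsilon^{(4)}$, and set

$$X^{(a)}=\rho X^{(2)}+\rho X^{(3)}+\sigma\varepsilon^{(a)},\qquad a=1,4. \tag{3.4}$$

Then

$$\Sigma=\begin{pmatrix}1&\rho&\rho&2\rho^2\\ \rho&1&0&\rho\\ \rho&0&1&\rho\\ 2\rho^2&\rho&\rho&1\end{pmatrix},\qquad
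K=\frac1{\sigma^2}\begin{pmatrix}1&-\rho&-\rho&0\\ -\rho&1&2\rho^2&-\rho\\ -\rho&2\rho^2&1&-\rho\\ 0&-\rho&-\rho&1\end{pmatrix}.$$

Every pair of nodes except 1–4 is an edge.

**The population case.**

The threshold for $\rho$ comes from a calculation with $K$ alone. Let $v=(0,-\rho,-\rho,1)^T$. If $Z$ is symmetric with zero diagonal, $|Z_{1,4}|\le1$, and $Z_{a,b}=\operatorname{sign}(K_{a,b})$ on the five edges, then

$$\begin{aligned}\sigma^2(KZv)_1&=Z_{1,4}-\rho\,(Z_{1,2}+Z_{1,3}+Z_{2,4}+Z_{3,4})+2\rho^2Z_{2,3}\\ &\ge -1+4\rho+2\rho^2.\end{aligned} \tag{3.5}$$

The lower bound equals $2(1+\rho)^2-3$, which is positive for $\rho>\sqrt{3/2}-1$.

**Finite samples.**

**Theorem 1** *In Example 1, let $\sqrt{3/2}-1<\rho<1/\sqrt2$. For every sequence of penalties $\lambda=\lambda_n\ge0$ tending to zero,*

$$\liminf_{n\to\infty}P(\hat E^\lambda\ne E)\ge\frac12 .$$

*Proof.* Let $\hat\beta_1,\hat\beta_2,\hat\beta_3$ be the least squares coefficients of $X^{(4)}$ on $X^{(1)},X^{(2)},X^{(3)}$, and put $w=(-\hat\beta_1,-\hat\beta_2,-\hat\beta_3,1)^T$. The normal equations say that $Sw=(0,0,0,s^2)^T$, where $s^2=w^TSw>0$. Applying both sides of (2.3) to $w$ and taking the first coordinate gives

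$$s^2\,\hat K^\lambda_{1,4}=-\hat\beta_1-\lambda T,\qquad T=(\hat K^\lambda Zw)_1. \tag{3.6}$$

The false edge 1–4 is therefore selected whenever $\hat\beta_1>0$ and $T>0$.

By (3.4), the regression is a normal linear model with true coefficients $(0,\rho,\rho)$. Given the regressors, $\hat\beta_1$ is centred normal with positive variance, so $P(\hat\beta_1>0)=1/2$.

By the law of large numbers, $S\to_p\Sigma$, and hence $w\to_p v$. As $Z$ is bounded and $\lambda\to0$, also $\hat K^\lambda=(S+\lambda Z)^{-1}\to_p K$. Thus $T-(KZv)_1\to_p0$, and with probability tending to one $Z$ has the signs of $K$ on the five edges. Now (3.5) gives $P(T>0)\to1$, and so

$$P(\hat E^\lambda\ne E)\ \ge\ P(\hat\beta_1>0)-P(T\le0)\ \longrightarrow\ \tfrac12. \qquad\square$$

**Remarks.**

The proof is complete at this point. The following observations concern its scope.

(i) The coefficient $\hat\beta_1$ does not involve $\lambda$. The same proof therefore covers penalties chosen from the data, provided that $\lambda_n\to_p0$.

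(ii) The vector $w/s^2$ is the last column of $\hat K^0=S^{-1}$. Hence (3.6) is one entry of the resolvent identity $\hat K^\lambda=\hat K^0-\lambda\hat K^\lambda Z\hat K^0$, an exact form of Meinshausen's first-order expansion. For $\lambda>0$, the event $\{\hat\beta_1>0,\ T>0\}$ implies $\hat K^\lambda_{1,4}<\hat K^0_{1,4}<0$, so his Lemma 1 follows as well.

(iii) The assumption $\lambda\to0$, which is also made in the original theorem, cannot be dropped. Take $\rho=1/4$ and $\lambda=1/16$. Define a symmetric matrix $W$ by $W_{a,a}=S_{a,a}$, by $W_{a,b}=S_{a,b}+\lambda\operatorname{sign}(K_{a,b})$ on $E$, and by

$$W_{1,4}=W_{1,B}\,W_{B,B}^{-1}\,W_{B,4},\qquad B=\{2,3\}.$$

The last choice makes $(W^{-1})_{1,4}=0$ whenever $W\succ0$. At $S=\Sigma$ we have $W\succ0$ and $|W_{1,4}-S_{1,4}|=1/17<\lambda$. Moreover, $W^{-1}$ has entry $128/32385$ on the edge 2–3 and $-24/127$ on the other four edges, matching the signs of $K$. Positive definiteness, the strict inequality and the signs all persist for $S$ near $\Sigma$. There $W^{-1}$ satisfies the condition of Proposition 1, which by convexity identifies it as $\hat K^\lambda$. So $P(\hat E^\lambda=E)\to1$ for this fixed penalty.

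## References

Bogdan, M., A. Chojecki, I. Hejný, B. Kołodziejek, and J. Wallin (2025). Identifying network hubs with the partial correlation graphical LASSO. arXiv:2508.12258.

Janková, J. and S. van de Geer (2015). Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics 9*, 1205–1229.

Lee, J. D., Y. Sun, and J. E. Taylor (2015). On model selection consistency of regularized M-estimators. *Electronic Journal of Statistics 9*, 608–642.

Meinshausen, N. (2008). A note on the Lasso for Gaussian graphical model selection. *Statistics & Probability Letters 78*, 880–884. Statement numbers refer to the preprint of October 3, 2005.

Ravikumar, P., M. J. Wainwright, G. Raskutti, and B. Yu (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics 5*, 935–980.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory 55*, 2183–2202.

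Zhao, P. and B. Yu (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research 7*, 2541–2563.
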